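\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\GOE}{\mathsf{GOE}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\SOS}{\mathsf{SOS}}
\newcommand{\Sparse}{\mathsf{Sparse}}
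\newcommand{\val}{\mathsf{val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\hist}{hist}

\title{Optimal Certification for Constrained PCA over Finite Alphabets,\\ Assuming Hardness of the Sparse Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $W$ be an $n\times n$ matrix from the Gaussian orthogonal ensemble, and let $H$ be a fixed polynomial in $W$ and finitely many coordinate projections. We study the task of certifying an upper bound on $x^\top Hx/n$ over vectors $x$ with entries in a fixed finite set of real numbers, under arbitrary constraints on how often each value is used. This class includes the Sherrington--Kirkpatrick (SK) model with an external field, bipartite and Hopfield models, and perceptrons with quadratic loss.

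We show that the complexity of the whole class is governed by one family of sparse problems. Assume that, when $x$ ranges over centered indicators of sets of small constant density, no polynomial-time algorithm with advice improves by a constant on the largest eigenvalue of $W$, even for infinitely many $n$. Then, on every problem in the class, the sum-of-squares hierarchy at constant degree matches every polynomial-time certification algorithm, up to an arbitrarily small additive error. For $H=W$ and permutation-invariant constraints we identify the resulting threshold by a variational formula. In particular, hardness of beating the spectral bound in the SK model follows by reduction from the sparse case.

The proof has two parts. A martingale construction combines hidden sparse vectors into a hidden vector with any prescribed distribution of entries. A regularity argument then shows that every solution of the sum-of-squares relaxation of sufficiently high constant degree can be imitated by such a vector.
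\end{abstract}

\section{Introduction}

The optimal value of a random optimization problem is often known to high precision before the instance is drawn. It can nevertheless be difficult to \emph{prove}, for the instance at hand, that the optimum is not much larger. An algorithm that does so is said to \emph{certify} a bound. The basic question about any such problem is to find the smallest bound that can be certified in polynomial time.

For worst-case constraint satisfaction, the corresponding question has a uniform answer. Raghavendra \cite{Rag08} showed that if Unique Games is hard, then a semidefinite program is an optimal approximation algorithm for every constraint satisfaction problem. For random instances, a similar optimality principle has been conjectured \cite{BKS13}, but evidence has mostly been gathered one problem at a time. In this paper we derive such a principle, for a large class of problems with Gaussian disorder, from the hardness of one family within the class.

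\paragraph{Certification in constrained PCA.}
Bandeira, Kunisky, and Wein \cite{BKW20} considered the maximum of $x^\top Wx/n$ over a constraint set, where $W$ is drawn from the Gaussian orthogonal ensemble $\GOE(n)$. If all feasible vectors have $\|x\|^2\approx n$, the largest eigenvalue certifies the bound $2$. Two examples will be important here.

\begin{example}
The \emph{SK problem} has constraint set $\{\pm1\}^n$. Its optimum tends to about $1.526$.
\end{example}

\begin{example}\label{ex:sparse}
For $\rho\in(0,1/2)$, the feasible vectors of $\Sparse(\rho)$ have $\lfloor\rho n\rfloor$ entries equal to $\sqrt{(1-\rho)/\rho}$ and all other entries equal to $-\sqrt{\rho/(1-\rho)}$. These are the centered, normalized indicators of sets of density $\rho$. By a union bound, the optimum is $O(\sqrt{\rho\log(1/\rho)})$.
\end{example}

It is shown in \cite{BKW20} that the bound $2$ cannot be improved efficiently in either example, provided that detection is hard in a negatively spiked Wishart model whose spike is a feasible vector. The assumption thus changes with the constraint set: the conclusion for Boolean vectors rests on an assumption about Boolean vectors. Moreover, the method applies when the right answer is the spectral bound, which is no longer the case once the entries of $x$ have nonzero mean. That paper asks how to plant solutions undetectably and optimally in general.

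\paragraph{Our contributions.}
We allow the matrix of the quadratic form to be any fixed polynomial in $W$ and finitely many coordinate projections. The entries of $x$ lie in any fixed finite set of reals, and their histogram may be constrained or rewarded arbitrarily (Definition~\ref{def:problem}).

\begin{theorem}[Informal]
Suppose that, for arbitrarily small $\rho$, no polynomial-time algorithm with advice certifies a constant below $2$ on $\Sparse(\rho)$ for infinitely many $n$. Then, on every problem in the above class, if a polynomial-time algorithm certifies $B$, constant-degree sum-of-squares certifies $B+\eps$ for every $\eps>0$.
\end{theorem}

The formal statement is Theorem~\ref{thm:main}. It is proved by a reduction between certification problems. An algorithm that beats sum-of-squares on any one problem in the class is converted into an algorithm that beats the largest eigenvalue on $\Sparse(\rho)$.

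Under the same assumption we also compute thresholds. For the form $x^\top Wx/n$ with entries of empirical distribution $\pi$, the best certifiable bound is given by an explicit variational formula $\mathsf c(\pi)$ (Theorem~\ref{thm:formula}). For the SK problem it equals $2$. For the symmetric binary perceptron with margin $\kappa$ and constraint density $\alpha$, a positive lower bound on the loss can be certified exactly when $\kappa<1-\alpha^{-1/2}$ (Corollary~\ref{cor:perceptron}).

\paragraph{Related work.}
The idea of hiding a vector by rotating the eigenvectors of $W$ is from \cite{BKW20}. It has been developed for cuts and colorings \cite{BBKMW21} and for nonnegative PCA \cite{BKW21}, each time under a hardness assumption adapted to the problem. Lower bounds against sum-of-squares are known for the SK problem \cite{MS16,GJJPR20}. Our theorem goes in the other direction: given the conjecture, it turns lower bounds against sum-of-squares into lower bounds against all efficient algorithms.

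The assumptions in \cite{BKW20,BBKMW21,BKW21} are supported by calculations with low-degree polynomials. General forms of the low-degree conjecture are now known to be false \cite{BHJK25,Mao26}, which makes it more valuable to depend on few instances of it. Reductions between refutation problems go back to Feige \cite{Fei02}. There is also a substantial theory of reductions between planted statistical problems \cite{BB20,BH25,LBP25}. Those reductions usually locate thresholds up to logarithmic or larger factors, whereas the questions here concern leading constants.

\paragraph{Overview of techniques.}
Hardness of $\Sparse(\rho)$ implies that any efficient test that accepts a tall Gaussian matrix also accepts some matrix whose column span nearly contains a sparse vector. We apply this to the blocks of a Gaussian matrix $[G_1,\dots,G_J]$, one block at a time, in a hybrid argument \cite{GM84}. When we reach $G_j$, the vectors hidden in the earlier blocks can be given to the test as advice. By adding up rows, we may therefore choose the size and sign of the rare large entry in each coordinate as a function of that coordinate's past.

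Each coordinate of the sum of the hidden vectors is then a martingale that moves by rare jumps. Its conditional variance must grow at a constant rate, so that the blocks stay Gaussian when nothing is hidden. Such a martingale can end at any finitely supported law of mean zero and variance one. For example, a process that flips between $\pm\sqrt t$ ends at $\pm1$. This process is the parabolic Az\'ema martingale \cite{Eme89}, and we concatenate shifted copies of it along a tree, in the spirit of Dubins' embedding \cite{Dub68}.

It remains to decide what to hide. Given a solution of the sum-of-squares relaxation, we repeatedly multiply $W$ by our best prediction of that solution from the products seen so far. The prediction stabilizes after a bounded number of rounds. The unpredicted part of the solution then interacts only with the unexplored part of $W$, which is still Gaussian. Its contribution is at most a spectral quantity that depends only on coordinate variances, and a blockwise version of the rotation in \cite{BKW20} attains this quantity with an actual feasible vector.

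\section{Background}

Asymptotic statements refer to $n\to\infty$, possibly along an infinite set of integers. An event holds \emph{with high probability} if its probability tends to one. For matrices, $\|\cdot\|$ is the operator norm.

\subsection{Constrained PCA}

Under $\GOE(n)$, the matrix $W$ is symmetric, with independent entries $W_{ij}\sim\sN(0,1/n)$ for $i<j$ and $W_{ii}\sim\sN(0,2/n)$. Its law is invariant under orthogonal conjugation, and $\|W\|\le3$ with high probability.

\begin{definition}\label{def:problem}
A \emph{constrained PCA problem} consists of the following.
\begin{enumerate}
\item A finite alphabet $\sA\subset\RR$.
\item A partition of $[n]$ into \emph{classes} $C_1,\dots,C_L$, where each $|C_\ell|/n$ has a positive limit. We write $P_\ell$ for the coordinate projection onto $C_\ell$.
\item A real self-adjoint noncommutative polynomial $H(W)=H(W,P_1,\dots,P_L)$, of degree $\Delta\ge1$.
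\item A function $f_n$ of the histogram $\hist(x)=\big(\frac1n|\{i\in C_\ell:x_i=a\}|\big)_{\ell,a}$, with values in a fixed bounded interval or equal to $-\infty$, and not identically $-\infty$.
\end{enumerate}
Here $\sA$, $L$, and $H$ do not depend on $n$. The optimum is
\[
\OPT(W)=\max_{x\in\sA^n}\Big\{\tfrac1n x^\top H(W)x+f_n(\hist(x))\Big\}.
\]
\end{definition}

The value $-\infty$ encodes constraints, and a linear $f_n$ encodes an external field. The choices $H=W$, $H=P_1WP_2+P_2WP_1$, and $H=P_1WP_2WP_1$ give the SK, bipartite, and Hopfield models. A \emph{word} $w(W)$ is a product, possibly empty, of the matrices $W,P_1,\dots,P_L$.

An algorithm is \emph{efficient} if it runs in randomized polynomial time with polynomially many numbers as advice for each $n$. As in \cite{BKW20}, we treat linear algebra and Gaussian sampling as exact operations.

\begin{definition}
An algorithm \emph{certifies} $B$ if
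\begin{enumerate}
\item on every symmetric $W$, its output is at least $\OPT(W)$ with probability at least $2/3$, and
\item on $W\sim\GOE(n)$, its output is at most $B+o(1)$ with high probability.
\end{enumerate}
\end{definition}

A \emph{test} is a randomized procedure that accepts or rejects. It \emph{passes} a sequence of inputs, random or deterministic, if it accepts with probability $1-o(1)$.

\subsection{Random Matrices}

A \emph{query procedure} chooses a bounded number of vectors $u$ and observes the products $Wu$. Each choice may depend on earlier products and on independent randomness. Its \emph{transcript} $\tau$ consists of the span $U$ of the queries and the restriction of $W$ to $U$. Write $P_U$ for the projection onto $U$, and $Q=I-P_U$. The matrix
\begin{equation}\label{eq:known}
W_\tau=W-QWQ=P_UW+QWP_U
\end{equation}
is determined by $\tau$. The following fact underlies the conditioning method of \cite{Bol14}.

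\begin{proposition}\label{prop:conditioning}
Given everything that a query procedure has seen, $W\sim\GOE(n)$ is distributed as $W_\tau+Q\widetilde WQ$ with $\widetilde W\sim\GOE(n)$. We call this law $\GOE(\tau)$.
\end{proposition}

The next fact is a case of strong asymptotic freeness of GOE and deterministic matrices \cite{FSW21}, which extends results of \cite{Sch05,Mal12}. The formula at the end is the edge of a free convolution with the semicircle law \cite{Bia97}.

\begin{proposition}\label{prop:edge}
Let $I_1,\dots,I_K$ be a deterministic partition refining the classes, with $|I_k|/n\to p_k>0$ and coordinate projections $\Pi_k$. For $\Lambda\in\RR^K$ and $W\sim\GOE(n)$, the empirical spectral distribution of $H(W)-\sum_k\Lambda_k\Pi_k$ converges in probability to a deterministic compactly supported law. The largest eigenvalue converges in probability to the right endpoint $\lambda(\Lambda)$ of its support. If $H=W$, then
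\begin{equation}\label{eq:edge}
\lambda(\Lambda)=\inf_{z>-\min_k\Lambda_k}\Big\{z+\sum_k\frac{p_k}{z+\Lambda_k}\Big\}.
\end{equation}
\end{proposition}

We also use two standard estimates (see \cite{Ver18}). The second follows from the Hanson--Wright inequality and a net.

\begin{proposition}\label{prop:gaussian}
Let $G$ be an $n\times d$ standard Gaussian matrix, with $d/n\to\delta\in(0,1)$, and let $A$ be a deterministic symmetric matrix. With high probability, all singular values of $G$ lie within $2\sqrt{\delta n}$ of $\sqrt n$, and $\|G^\top AG-\Tr(A)I_d\|\le C\sqrt\delta\,n\|A\|$, where $C$ is an absolute constant.
\end{proposition}

\subsection{The Sum-of-Squares Hierarchy}

Introduce variables $z_{i,a}$ for the indicators of $x_i=a$, so that $x_i=\sum_a az_{i,a}$. For a histogram $h$, consider the equations
\[
z_{i,a}z_{i,a'}=\mathbf 1\{a=a'\}z_{i,a},\qquad \sum_a z_{i,a}=1,\qquad \sum_{i\in C_\ell}z_{i,a}=nh(\ell,a).
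\]
A \emph{pseudoexpectation} of degree $2D$ is a linear functional $\widetilde\EE$ on polynomials of degree at most $2D$ that maps $1$ to $1$, is nonnegative on squares, and vanishes on multiples of these equations. Let $\SOS_D(W)$ be the maximum of $\frac1n\widetilde\EE[x^\top H(W)x]+f_n(h)$ over $h$ and $\widetilde\EE$. Always $\SOS_D\ge\OPT$. There are polynomially many histograms, so for fixed $D$ this bound can be computed efficiently to any inverse polynomial accuracy.

The following lemma is a form of global correlation rounding \cite{BRS11,RT12}.

\begin{lemma}\label{lem:pinning}
For all $\eps,\theta>0$ there is $D$ with the following property. Whenever $\|W\|\le3$, there are a histogram $h$, laws $\mu_1,\dots,\mu_n$ on $\sA$ with vector of means $a\in\RR^n$, and a matrix $\Sigma\succeq0$ such that
\[
\tfrac1n\sum_{i\in C_\ell}\mu_i=h(\ell,\cdot),\qquad \Sigma_{ii}=\Var(\mu_i),\qquad \|\Sigma\|_F\le\theta n,
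\]
and $\frac1n\la H(W),aa^\top+\Sigma\ra+f_n(h)\ge\SOS_D(W)-\eps$.
\end{lemma}

\begin{proof}
Start from an optimal pseudoexpectation. Repeatedly choose a uniformly random coordinate, sample its value from its marginal, and condition on that value. This preserves the equations and the expected objective. Let $\Sigma$ be the current pseudocovariance of $x$, and let $b=\max_{a\in\sA}|a|$.

Conditioning on $x_j$ lowers the variance of $x_i$ by at least $\Sigma_{ij}^2/b^2$ in expectation. The average variance starts at no more than $b^2$. Hence $\EE\|\Sigma\|_F^2\le b^4n^2/(D-1)$ at one of the first $D-1$ stages. At that stage, $\|\Sigma\|_F>\theta n$ has probability at most $b^4/((D-1)\theta^2)$. The objective is bounded by a constant, so for large $D$ one of the other outcomes has objective at least $\SOS_D(W)-\eps$.
\end{proof}

\section{Main Results}

\subsection{Optimality of Sum-of-Squares}

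All of our hardness results rest on the following assumption about Example~\ref{ex:sparse}.

\begin{conjecture}\label{conj:sparse}
There are arbitrarily small $\rho>0$ such that no efficient algorithm certifies a constant less than $2$ on $\Sparse(\rho)$, even along an infinite set of $n$.
\end{conjecture}

\begin{theorem}\label{thm:main}
Assume Conjecture~\ref{conj:sparse}. For every constrained PCA problem and every $\eps>0$ there is a constant $D$ such that, if some efficient algorithm certifies $B$, then $\SOS_D$ certifies $B+\eps$.
\end{theorem}

The proof occupies Sections~\ref{sec:reduction} and~\ref{sec:sos}.

\begin{remark}
Conjecture~\ref{conj:sparse} follows from the Wishart conjecture of \cite[Conjecture~3.1]{BKW20} for two-point priors, if that conjecture is read for algorithms with advice and along infinite sets of $n$. This is \cite[Corollary~3.9]{BKW20}, with two small adjustments. A vector with i.i.d.\ centered, normalized Bernoulli entries is within $o(\sqrt n)$ of a feasible vector with high probability, and the error probability $1/3$ becomes $o(1)$ on taking the median of many runs. We do not derive Conjecture~\ref{conj:sparse} from a worst-case assumption.
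\end{remark}

\begin{remark}
Our proof uses that each $x_i$ is a real number, through the ordering of the line in Lemma~\ref{lem:martingale}. It does not cover vector-valued spins, such as those of the Potts model.
\end{remark}

\subsection{Explicit Thresholds}

For a law $\pi$ on $\sA$, define
\begin{equation}\label{eq:formula}
\mathsf c(\pi)=\sup\Big\{2\sqrt{\EE m^2}\;\EE[mg]+2\sqrt{\EE v}\;\EE\sqrt v\Big\}.
\end{equation}
The supremum is over all probability spaces carrying a variable $x\sim\pi$, a $\sigma$-field $\sG$, and a $\sG$-measurable variable $g\sim\sN(0,1)$, where $m=\EE[x\mid\sG]$ and $v=\Var(x\mid\sG)$.

\begin{theorem}\label{thm:formula}
Consider a constrained PCA problem with one class and $H=W$, and let
\[
B_*=\limsup_{n\to\infty}\,\max_h\,\{\mathsf c(h)+f_n(h)\}.
\]
\begin{enumerate}
\item For every $\eps>0$ there is $D$ such that $\SOS_D$ certifies $B_*+\eps$.
\item If Conjecture~\ref{conj:sparse} holds, then no efficient algorithm certifies a constant less than $B_*$.
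\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:thresholds}.

\begin{corollary}
If Conjecture~\ref{conj:sparse} holds, then no efficient algorithm certifies a constant less than $2$ on the SK problem.
\end{corollary}

\begin{proof}
In \eqref{eq:formula}, take $g$ independent of $x$ and $\sG=\sigma(g)$. This gives $\mathsf c(\pi)\ge2\Var(\pi)$, so $B_*\ge2$.
\end{proof}

Our last result concerns the symmetric binary perceptron \cite{APZ19}. Let $A\in\RR^{N\times n}$ have independent $\sN(0,1/n)$ entries, with $N/n\to\alpha>0$. For $\kappa>0$ define the loss
\[
V(A)=\min_{x\in\{\pm1\}^n}\frac1n\sum_{j=1}^N\big(|(Ax)_j|-\kappa\big)_+^2 .
\]

\begin{corollary}\label{cor:perceptron}
If $\kappa<1-\alpha^{-1/2}$, an efficient algorithm certifies a positive constant lower bound on $V(A)$. If $\kappa\ge1-\alpha^{-1/2}$ and Conjecture~\ref{conj:sparse} holds, no efficient algorithm does so.
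\end{corollary}

This is also proved in Appendix~\ref{app:thresholds}.

\section{Proof of Reduction from Sparse Vectors to General Vectors}\label{sec:reduction}

\subsection{Hiding a Sparse Vector}

\begin{lemma}\label{lem:base}
Let $\rho$ be one of the values in Conjecture~\ref{conj:sparse}, and let $d/N\to\delta\in(0,1/4]$. Suppose that an efficient test passes the standard Gaussian $N\times d$ matrix. Then it passes a deterministic sequence of matrices $Y$ such that
\begin{equation}\label{eq:planted}
\|Ys-\xi\|\le4\sqrt{\delta N}
\end{equation}
for some unit vector $s$ and some $\xi\in\RR^N$ feasible for $\Sparse(\rho)$.
\end{lemma}

\begin{proof}
Otherwise there is $c>0$ such that, for infinitely many $N$, every matrix satisfying \eqref{eq:planted} is rejected with probability at least $c$. We build a certification algorithm for these $N$.

Let the input $W$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, and let $E$ be the span of its top $d$ eigenvectors. Put $Y=F(G^\top G)^{1/2}$, where $F$ is a uniformly random orthonormal basis of $E$ and $G$ is an independent $N\times d$ Gaussian matrix. Check that the singular values of $Y$ are within $2\sqrt{\delta N}$ of $\sqrt N$, and run the test $\lceil2/c\rceil$ times on $Y$. Let $\nu=1+o(1)$ be the common value of $\|\xi\|^2/N$ over feasible $\xi$. Output $\nu\lambda_1-\delta(\lambda_1-\lambda_{d+1})$ if the check succeeds and every run accepts. Otherwise output $\nu\lambda_1$.

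The second output is always valid. The first is valid unless some feasible $\xi$ is within $\sqrt{\delta N}$ of $E$. Suppose that this happens and that the check succeeds. Choose a unit vector $s$ such that $Ys$ is a positive multiple of $P_E\xi$. The lengths of these two vectors differ by at most $(2\sqrt\delta+\delta+o(1))\sqrt N$, so \eqref{eq:planted} holds. Every run then accepts with probability at most $e^{-2}<1/3$.

If $W\sim\GOE(N)$, then $E$ is uniformly distributed and $Y$ is standard Gaussian. So the first output is given with high probability. By the semicircle law it converges to a constant less than $2$, contradicting the choice of $\rho$.
\end{proof}

\subsection{A Martingale with Sparse Increments}

Let $\pi_\rho$ be the law of $(b-\rho)/\sqrt{\rho(1-\rho)}$, where $b\sim\mathrm{Bernoulli}(\rho)$.

\begin{lemma}\label{lem:martingale}
Let $\pi$ be finitely supported, with mean $0$ and variance $1$, and let $\eps>0$. Take $J$ sufficiently large, then $\rho$ sufficiently small, then $M$ sufficiently large. There is a finite probability space with a filtration $\sH_0\subset\dots\subset\sH_J$, where $\sH_0$ is trivial, carrying
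\begin{itemize}
\item $\sH_{j-1}$-measurable unit vectors $w_j\in\RR^M$,
\item $\sH_j$-measurable vectors $\xi_j\sim\pi_\rho^{\otimes M}$, with $\xi_j$ independent of $\sH_{j-1}$, and
\item an $\sH_J$-measurable variable $z\sim\pi$,
\end{itemize}
such that $\EE\big(z-J^{-1/2}\sum_{j=1}^J\la w_j,\xi_j\ra\big)^2<\eps^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: a tree of laws.} Every finitely supported law with at least two atoms is a mixture of two laws with smaller supports, different means, and \emph{equal variances}. For two atoms, take the point masses. For more atoms, cut the law into a lower and an upper part at a quantile $u$, dividing an atom if necessary. When $u$ is the mass of the first atom, only the lower part has variance zero. When $1-u$ is the mass of the last atom, only the upper part does. By continuity the variances agree for some $u$ in between.

Iterating from $\pi$ gives a binary tree of depth less than $k_0=|\operatorname{supp}\pi|$, whose leaves are point masses. Assign to a node of variance $v$ the time $1-v$. Siblings have the same time, the root has time $0$, and the leaves have time $1$.

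\emph{Step 2: interpolation.} Consider a node with mean $m$ and time $t_0$, whose children have time $t_1$. Let $c$ be the midpoint of the children's means, and put $r(t)=\sqrt{(m-c)^2+t-t_0}$. By the law of total variance, the children's means are $c\pm r(t_1)$.

On reaching this node, define $Z_t=c+\sigma_tr(t)$ at $t_0$, at $t_1$, and at the multiples of $1/J$ between them. The sign $\sigma_{t_0}$ is chosen so that $Z_{t_0}=m$. Between consecutive times $t<t'$, the sign flips with probability
\[
p=\tfrac12\big(1-r(t)/r(t')\big).
\]
The increment has conditional mean zero, and conditional variance $r(t')^2-r(t)^2=t'-t$. At time $t_1$ the process is at the mean of one child, and we continue from that child. The martingale property forces the children to be reached with their mixture weights. Hence $z=Z_1$ has law $\pi$.

The variables $u_j=\sqrt J(Z_{j/J}-Z_{(j-1)/J})$ have conditional mean $0$ and variance $1$. Call step $j$ \emph{regular} if its time interval lies inside the current interval $[t_0,t_1]$. This is known at the start of the step, and every path has at most $k_0$ irregular steps. In a regular step, $u_j$ is a standardized $\mathrm{Bernoulli}(p)$ variable times a known sign. For the $i$th regular step after $t_0$,
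\[
0<p\le\frac12\Big(1-\frac{r(t)^2}{r(t')^2}\Big)=\frac1{2Jr(t')^2}\le\frac1{2i}.
\]

\emph{Step 3: coupling.} Let $\lambda=-\log(1-p)$ and $S\sim\mathrm{Poisson}(\lambda)$. Then $\mathbf 1\{S\ge1\}$ is $\mathrm{Bernoulli}(p)$, and its correlation with $S$ is $\sqrt{\lambda(1-p)/p}\ge1-p$. So the standardized versions of these two variables differ by at most $2p$ in mean square.

In a regular step, give $w_j$ exactly $\lceil\lambda/\rho\rceil$ equal nonzero entries, with the known sign. Up to that sign, $\la w_j,\xi_j\ra$ is a standardized binomial variable. As $\rho\to0$ it converges to the standardized $S$ in quadratic Wasserstein distance. Only finitely many values of $p$ occur. Thus for small $\rho$ we may couple $\xi_j$ with step $j$ of the process, conditionally on the past, so that
\[
\EE\big[(u_j-\la w_j,\xi_j\ra)^2\mid\sH_{j-1}\big]\le3p .
\]
In an irregular step, any unit vector and any coupling give the bound $4$. The errors $u_j-\la w_j,\xi_j\ra$ are martingale differences. The total mean square error is therefore at most
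\[
\frac{k_0}{J}\Big(4+\sum_{i=1}^J\frac3{2i}\Big),
\]
which is less than $\eps^2$ for large $J$.
\end{proof}

\subsection{Hiding an Arbitrary Vector}

\begin{proposition}\label{prop:hiding}
Assume Conjecture~\ref{conj:sparse}. Let $I_1,\dots,I_K$ partition $[n]$, with $|I_k|/n\to p_k>0$. Let $\pi_1,\dots,\pi_K$ be finitely supported laws of mean $0$ and variance $1$, and let $\eps>0$ and $\delta\in(0,1/4]$. There is $d=d(n)$, with $d/n\to\delta$, for which the following holds.

Every efficient test $\sT$ that passes the standard Gaussian $n\times d$ matrix also passes a deterministic sequence of matrices $G$ such that, for large $n$,
\[
\|Gs-z\|\le(\eps+4\sqrt\delta)\sqrt n .
\]
Here $s$ is a unit vector, and the entries of $z$ on $I_k$ lie in the support of $\pi_k$ and have empirical law tending to $\pi_k$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:martingale} to all the $\pi_k$ with the same $J,\rho,M$, taking $\rho$ from Conjecture~\ref{conj:sparse}. Let $d_0=\lfloor\delta n/J\rfloor$ and $d=Jd_0$. We choose $n\times d_0$ blocks $G_1,\dots,G_J$ in turn. After $j$ stages, each $i\in I_k$ is labeled by an atom of $\sH_j$ in the probability space for $\pi_k$, and two properties hold:
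\begin{enumerate}
\item[(a)] the empirical distribution of the labels on $I_k$ converges to the distribution of the atoms;
\item[(b)] $\sT$ passes $[G_1,\dots,G_j]$ followed by $J-j$ independent Gaussian blocks.
\end{enumerate}
Both hold for $j=0$.

At stage $j$, the label of $i$ determines a unit vector $w_j(i)\in\RR^M$. Let $\Phi$ be the $n\times Mn$ matrix whose $i$th row is $w_j(i)$ in the $i$th group of $M$ coordinates and zero elsewhere. Its rows are orthonormal. Define a test on $Mn\times d_0$ matrices $Y$ as follows: draw a uniformly random permutation matrix $\Omega$, and run $\sT$ on
\[
[\,G_1,\dots,G_{j-1},\ \Phi\Omega Y,\ \text{independent Gaussian blocks}\,].
\]
This test is efficient, with $\Phi$ and the earlier blocks as advice. If $Y$ is Gaussian then so is $\Phi\Omega Y$, so the test passes Gaussian $Y$ by (b). By Lemma~\ref{lem:base}, it passes some $Y$ with $\|Ys_j-\xi\|\le4\sqrt{\delta n/J}$, where $s_j$ is a unit vector and $\xi$ is feasible for $\Sparse(\rho)$.

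Let $\xi_j(i)$ be the $i$th group of coordinates of $\Omega\xi$. Draw the new label of each $i$ independently, from its conditional law given the old label and $\xi_j=\xi_j(i)$. Under a uniform permutation, the joint law of any two groups tends to $\pi_\rho^{\otimes2M}$. By Chebyshev's inequality, (a) holds in probability for the new labels. By Markov's inequality, the rejection probability conditional on $\Omega$ tends to zero in probability. We can thus fix $\Omega$ and the labels so that (a) and (b) both hold with $G_j=\Phi\Omega Y$.

Let $u_j\in\RR^n$ have entries $\la w_j(i),\xi_j(i)\ra$. Then $u_j=\Phi\Omega\xi$, so $\|G_js_j-u_j\|\le4\sqrt{\delta n/J}$. At the end, let $z_i$ be the value of $z$ on the label of $i$, and put $s=J^{-1/2}(s_1,\dots,s_J)$. The triangle inequality gives $\|Gs-J^{-1/2}\sum_ju_j\|\le4\sqrt{\delta n}$. By (a) and Lemma~\ref{lem:martingale}, $\|z-J^{-1/2}\sum_ju_j\|\le\eps\sqrt n$ for large $n$.
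\end{proof}

\section{Proofs for the Sum-of-Squares Hierarchy}\label{sec:sos}

\subsection{Preliminaries}

Fix a constrained PCA problem and $\eps\in(0,1)$, and put $R=\eps^{-2}$. From now on, constants in $O(\cdot)$ depend only on the problem, and not on $\eps$.

\begin{definition}
A \emph{planting scheme} consists of the following, for infinitely many $n$.
\begin{enumerate}
\item A partition into \emph{types} $I_1,\dots,I_K$ refining the classes, with $|I_k|/n\to p_k>0$.
\item Laws $\pi_k$ on $\sA$, independent of $n$, with variances $v_k$. We write $\bar v=\sum_kp_kv_k$, and let $m\in\RR^n$ equal the mean of $\pi_k$ on $I_k$.
\item A transcript $\tau$ of bounded dimension, and a vector $m^\circ$ with $\|m^\circ-m\|=O(\eps\sqrt n)$, such that $H(W)m^\circ$ is the same for all $W$ consistent with $\tau$.
\end{enumerate}
Its \emph{histogram} is $\big(\sum_{k:I_k\subset C_\ell}p_k\pi_k(a)\big)_{\ell,a}$. Its \emph{value} is
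\[
\val=\lim_{n\to\infty}\tfrac1n\la m^\circ,H(W)m^\circ\ra+\mathsf e,
\qquad
\mathsf e=\min_{\Lambda\in[-R,R]^K}\Big\{\sum_kp_k\Lambda_kv_k+\bar v\,\lambda(\Lambda)\Big\},
\]
where the limit is required to exist and $\lambda(\Lambda)$ is as in Proposition~\ref{prop:edge}.
\end{definition}

We will twice use the following consequence of telescoping. If $\|W\|,\|W'\|\le3$, then
\begin{equation}\label{eq:telescope}
\|H(W)y-H(W')y\|=O\Big(\max_w\|(W-W')w(W)y\|\Big),
\end{equation}
where $w$ ranges over words of length less than $\Delta$.

\subsection{From Pseudoexpectations to Planting Schemes}

This step needs no computational assumption.

\begin{proposition}\label{prop:extract}
There is $D$, depending only on the problem and on $\eps$, with the following property. Suppose that $\PP[\SOS_D(W)\ge B']$ does not tend to zero, and let $\sT$ be any test that passes $\GOE(n)$. Then there are a planting scheme and histograms $h_n$ within $O(\eps)$ of its histogram such that $\sT$ passes $\GOE(\tau)$ and
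\[
\val+f_n(h_n)\ge B'-O(\eps).
\]
\end{proposition}

\begin{proof}
Let $T=\lceil\eps^{-2}\rceil$. The subspaces built below have dimension at most a number $r$ that depends only on $T$, $L$, and $\Delta$. Take $D$ from Lemma~\ref{lem:pinning} with $\theta=\eps^2/\sqrt r$, and choose $h,\mu_i,a,\Sigma$ as measurable functions of $W$.

The pair $(h,f_n(h))$ lies in a bounded set of fixed dimension. So, for infinitely many $n$, there is an event $\sE$ of probability at least a constant $c>0$ on which $\|W\|\le3$, $\SOS_D(W)\ge B'$, and this pair is within $\eps$ of a fixed pair $(h_n,f_n(h_n))$. Write $\PP^*$ and $\EE^*$ for probability and expectation conditional on $\sE$.

\emph{Step 1: predicting the solution.} Let $U_0=\{0\}$ and let $\sF_0$ be trivial. For $t=0,\dots,T$, put $m_t=\EE^*[a\mid\sF_t]$, and let $U_{t+1}$ be spanned by all words of length at most $\Delta$ applied to $U_t$ and to $m_t$. These vectors can be generated and queried in order of word length. Let $\sF_{t+1}$ be generated by $\sF_t$, the answers to these queries, and a rounding of $P_{U_{t+1}}a$ to accuracy $\eps\sqrt n$. Define $m_{T+1}$ in the same way.

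We perform the rounding in the orthonormal basis obtained from the queries. The number of possible sequences of rounded coordinates is then at most a constant $N_0$ independent of $n$.

The $m_t$ form a martingale with $\|m_t\|^2=O(n)$. Hence, for some $t\in\{1,\dots,T\}$,
\begin{equation}\label{eq:stable}
\EE^*\big[\|m_t-m_{t-1}\|^2+\|m_{t+1}-m_t\|^2\big]=O(\eps^2n).
\end{equation}
Put $m^\circ=m_{t-1}$. The transcript $\tau$ on $U_t$ determines $H(W)m^\circ$.

\emph{Step 2: fixing a transcript.} Each fixed sequence of rounded coordinates defines a query procedure. An outcome $\omega$ of $\sF_t$ consists of such a sequence and the answers that this procedure receives. By Proposition~\ref{prop:conditioning}, the law of $W$ under $\PP^*$ given $\omega$ is $\GOE(\tau)$, conditioned on the event that $\sE$ holds and the rounded coordinates are the given ones. Let $\gamma(\omega)$ be the probability of that event under $\GOE(\tau)$. Summing over the $N_0$ procedures gives
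\[
\PP^*[\gamma(\omega)<\gamma_0]\le N_0\gamma_0/c .
\]
Similarly, Markov's inequality applied to each procedure shows that the probability that $\sT$ rejects $\GOE(\tau)$ tends to zero in $\PP^*$-probability.

We may therefore fix outcomes $\omega$ for which $\gamma(\omega)$ is bounded below, $\sT$ passes $\GOE(\tau)$, and \eqref{eq:stable} holds conditionally on $\omega$, with twice the constant. Write $\EE_\omega$ for the conditional expectation.

\emph{Step 3: the unpredicted part.} Let $g$ be an independent standard Gaussian vector, and set
\[
y=a-m_t+\Sigma^{1/2}g,\qquad \bar\mu_i=\EE_\omega\mu_i .
\]
The law $\bar\mu_i$ has mean $(m_t)_i$. Also $\EE_\omega y=0$ and $\EE_\omega y_i^2=\Var(\bar\mu_i)$. Lemma~\ref{lem:pinning} gives a lower bound on the expected quadratic form at $m_t+y$. Replacing $m_t$ by $m^\circ$ changes this by $O(\eps n)$. The cross term then vanishes, since $H(W)m^\circ$ is fixed by $\omega$. Thus
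\begin{equation}\label{eq:split}
\tfrac1n\la m^\circ,H(W)m^\circ\ra+\tfrac1n\EE_\omega\la y,H(W)y\ra+f_n(h_n)\ge B'-O(\eps).
\end{equation}

Next, $y$ is nearly orthogonal to $U_{t+1}$. The rounding gives $\|P_{U_{t+1}}(a-m_{t+1})\|\le2\eps\sqrt n$. The difference $m_{t+1}-m_t$ is controlled by \eqref{eq:stable}. Finally, $\Tr(P_{U_{t+1}}\Sigma)\le\sqrt r\,\theta n=\eps^2n$. Therefore
\begin{equation}\label{eq:orthogonal}
\EE_\omega\|P_{U_{t+1}}y\|^2=O(\eps^2n).
\end{equation}

Write $U=U_t$ and $Q=I-P_U$. With an independent $W'\sim\GOE(n)$, put
\[
\widetilde W=QWQ+(W'-QW'Q).
\]
When $W\sim\GOE(\tau)$, this matrix has law $\GOE(n)$. Since $\gamma(\omega)$ is bounded below, any event of high probability for $\GOE(n)$ also holds for $\widetilde W$ with high probability given $\omega$. The moments of $\|\widetilde W\|$ and $\|y\|^2/n$ are bounded, so exceptional events contribute $o(n)$ to the expectations below.

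For a word $w$ of length less than $\Delta$, let $u=w(W)y$. By \eqref{eq:known},
\[
(W-\widetilde W)u=P_UWu+Q(W-W')P_Uu-P_UW'u .
\]
Every word of length at most $\Delta$ maps $U$ into $U_{t+1}$. So the first two terms are $O(\|P_{U_{t+1}}y\|)$ when $\|W'\|\le3$. The last term has mean square $O(r)$, because $W'$ is independent of $u$. By \eqref{eq:telescope} and \eqref{eq:orthogonal}, we may replace $H(W)$ by $H(\widetilde W)$ in the second term of \eqref{eq:split}, at a cost of $O(\eps)$.

\emph{Step 4: rounding to types.} Round each $\bar\mu_i$ to a fixed $\eps^3$-net of the laws on $\sA$, and group the coordinates by class and rounded law. If $K_0$ groups are possible, merge each group of size less than $\eps^3n/K_0$ into the largest group of its class. Along a subsequence, we obtain types $I_k$ with positive limiting proportions and laws $\pi_k$ satisfying
\[
\tfrac1n\sum_k\sum_{i\in I_k}\|\bar\mu_i-\pi_k\|_1=O(\eps^3).
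\]
After a further subsequence, these data form a planting scheme whose histogram is within $O(\eps)$ of $h_n$.

The partition is fixed by $\omega$, so Proposition~\ref{prop:edge} applies to $\widetilde W$. For the minimizer $\Lambda$ in the definition of $\mathsf e$,
\[
\tfrac1n\EE_\omega\la y,H(\widetilde W)y\ra
\le\tfrac1n\sum_k\sum_{i\in I_k}\big(\Lambda_k+\lambda(\Lambda)\big)\Var(\bar\mu_i)+o(1)
\le\mathsf e+O(R\eps^3)+o(1).
\]
Since $R\eps^3=\eps$, the proposition follows from \eqref{eq:split}.
\end{proof}

\subsection{From Planting Schemes to Hardness}

\begin{proposition}\label{prop:plant}
Assume Conjecture~\ref{conj:sparse}, and fix a planting scheme. Let $\sT$ be an efficient test that passes $\GOE(\tau)$ and rejects whenever $\|W\|>3$. Then, for large $n$, there are a matrix $W$ accepted with probability at least $1/2$ and a vector $x\in\sA^n$ such that
\[
\tfrac1nx^\top H(W)x\ge\val-O(\eps),
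\]
and $\hist(x)$ converges to the histogram of the scheme.
\end{proposition}

\begin{proof}
Let $S=\sum_k\sqrt{v_k}\,\Pi_k$. We construct an efficient random map from $n\times d$ matrices $G$ to symmetric matrices $W$. For Gaussian $G$, the output will have law $\GOE(\tau)$, and $m^\circ+SGs$ will have large objective value for \emph{every} unit vector $s$.

\emph{Step 1: a covariance of bounded norm.} Draw $W'\sim\GOE(n)$. For a constant $C\ge\bar v$, maximize to accuracy $\eps$ the concave function
\begin{equation}\label{eq:program}
\tfrac1n\la H(W'),\Gamma\ra-R\sum_k|t_k-p_kv_k|,\qquad t_k=\tfrac1n\Tr(\Pi_k\Gamma),
\end{equation}
over $0\preceq\Gamma\preceq CI$ with $\Tr\Gamma=\bar vn$. By the minimax theorem, the maximum equals
\[
\min_{\Lambda\in[-R,R]^K}\Big\{\sum_kp_k\Lambda_kv_k+\max_\Gamma\tfrac1n\Big\la H(W')-\sum_k\Lambda_k\Pi_k,\Gamma\Big\ra\Big\}.
\]
For fixed $\Lambda$, Proposition~\ref{prop:edge} says that a positive fraction of the eigenvalues of $H(W')-\sum_k\Lambda_k\Pi_k$ exceed $\lambda(\Lambda)-\eps$. If $C$ is large, $\Gamma$ can be supported on their eigenspace. The eigenvalues are Lipschitz in $\Lambda$, so it suffices to choose $C$ for a finite net of values of $\Lambda$.

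With high probability, our solution thus has value at least $\mathsf e-O(\eps)$ in \eqref{eq:program}. Testing the largest eigenvalue against $S^2$ shows that $\mathsf e\ge-O(1)$. Consequently
\begin{equation}\label{eq:gamma}
\tfrac1n\la H(W'),\Gamma\ra\ge\mathsf e-O(\eps),\qquad
\sum_k\big(\sqrt{t_k}-\sqrt{p_kv_k}\big)^2\le\sum_k|t_k-p_kv_k|=O(\eps^2).
\end{equation}

\emph{Step 2: rotation.} Let $\delta<\min_kp_k$ be sufficiently small in terms of $\eps$, $C$, and the scheme. Take $d$ from Proposition~\ref{prop:hiding}, applied to the standardized versions of the $\pi_k$. (If $v_k=0$, use the uniform law on $\{\pm1\}$.) Let $X'=\Gamma^{1/2}G'$, where $G'$ is an independent $n\times d$ Gaussian matrix.

Write $X'_k$ and $G_k$ for the rows of $X'$ and of the input $G$ in $I_k$. Take polar decompositions
\[
X_k'=F_k'(X_k'^\top X_k')^{1/2},\qquad G_k=F_k(G_k^\top G_k)^{1/2},
\]
where $F'_k$ and $F_k$ have orthonormal columns. Choose $O_k$ uniformly among the orthogonal matrices with $O_kF_k'=F_k$, and let $\mathcal O$ be the block diagonal matrix of the $O_k$. Set
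\[
\widetilde W=\mathcal OW'\mathcal O^\top,\qquad X=\mathcal OX',\qquad W=W_\tau+Q\widetilde WQ .
\]
The matrix $\mathcal O$ commutes with every $P_\ell$, so $w(\widetilde W)=\mathcal Ow(W')\mathcal O^\top$ for each word $w$.

\emph{Step 3: Gaussian input.} Suppose that $G$ is standard Gaussian. Then the $O_k$ are independent Haar matrices, independent of $(W',X')$. Hence $\widetilde W\sim\GOE(n)$ and $W\sim\GOE(\tau)$. Both have norm at most $3$ with high probability, and so $\|W_\tau\|\le6$. By Proposition~\ref{prop:gaussian} and \eqref{eq:gamma}, for small $\delta$ we have with high probability
\begin{equation}\label{eq:frame}
\|X-SG\|=O(\eps\sqrt n),\qquad \tfrac1nX^\top H(\widetilde W)X\succeq(\mathsf e-O(\eps))I_d .
\end{equation}

For a deterministic unit vector $u$ and a word $w$ of length at most $\Delta$,
\[
\|X^\top w(\widetilde W)u\|=\|X'^\top w(W')\mathcal O^\top u\|.
\]
The vector $\mathcal O^\top u$ is uniform on a product of spheres, with covariance at most $I/\min_k|I_k|$. The matrix $X'^\top w(W')$ has rank at most $d$ and norm $O(\sqrt{Cn})$. So this quantity has conditional mean $O(\sqrt{Cd/\min_kp_k})$. By concentration on spheres, its fluctuations are bounded in probability. For small $\delta$ we conclude that, with high probability,
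\begin{equation}\label{eq:generic}
\|P_{U'}w(\widetilde W)X\|\le\eps\sqrt n
\end{equation}
for all such words. Here $U'$ is the deterministic subspace, of bounded dimension, spanned by $U$, the range of $W_\tau$, and $H(W)m^\circ$.

Now $W-\widetilde W=W_\tau-P_U\widetilde W-Q\widetilde WP_U$. By \eqref{eq:generic} and \eqref{eq:telescope}, $\|(H(W)-H(\widetilde W))X\|=O(\eps\sqrt n)$. The empty word in \eqref{eq:generic} gives $\|X^\top H(W)m^\circ\|=O(\eps n)$. Combining these bounds with \eqref{eq:frame}, we obtain with high probability
\begin{equation}\label{eq:check}
\la m^\circ,H(W)m^\circ\ra-2\|G^\top SH(W)m^\circ\|+\lambda_{\min}\big(G^\top SH(W)SG\big)\ge(\val-C_1\eps)n,
\end{equation}
where $C_1$ depends only on the problem.

\emph{Step 4: hiding the solution.} Consider the test that, on input $G$, constructs $W$ and accepts if \eqref{e:check} holds and $\sT$ accepts $W$. It is efficient, with the scheme as advice, and it passes Gaussian $G$. By Proposition~\ref{prop:hiding} it passes some $G$ with $\|Gs-z\|=O(\eps\sqrt n)$, for $s$ and $z$ as in that proposition.

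For this $G$, some outcome $W$ satisfies \eqref{eq:check} and is accepted by $\sT$ with probability at least $1/2$. In particular $\|W\|\le3$. By \eqref{eq:check}, the quadratic form at $m^\circ+SGs$ is at least $(\val-C_1\eps)n$. The vector $x=m+Sz$ lies in $\sA^n$, has the required histogram, and is within $O(\eps\sqrt n)$ of $m^\circ+SGs$.
\end{proof}

\subsection{Proof of Optimality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $D$ from Proposition~\ref{prop:extract}, and suppose that an efficient algorithm certifies $B$. Let $\sT$ accept when $\|W\|\le3$ and the algorithm outputs at most $B+\eps$. This test passes $\GOE(n)$. Any $W$ that it accepts with probability at least $1/2$ satisfies $\OPT(W)\le B+\eps$, since the algorithm errs with probability at most $1/3$.

Suppose that $\PP[\SOS_D(W)\ge B']$ does not tend to zero. Propositions~\ref{prop:extract} and~\ref{prop:plant} produce such a matrix $W$, together with a vector $x\in\sA^n$ whose histogram is within $O(\eps)$ of $h_n$ and which satisfies
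\[
\tfrac1nx^\top H(W)x+f_n(h_n)\ge B'-O(\eps).
\]
Changing $O(\eps n)$ entries of $x$ makes its histogram exactly $h_n$, and changes the quadratic term by $O(\sqrt\eps)$. Hence $B'\le B+O(\sqrt\eps)$. It follows that $\SOS_D(W)\le B+O(\sqrt\eps)$ with high probability. Rescaling $\eps$ completes the proof.
\end{proof}

\appendix

\section{Proofs for Explicit Thresholds}\label{app:thresholds}

\subsection{Preliminaries}

When $H=W$, every planting scheme satisfies
\begin{equation}\label{eq:e}
2\sqrt{\bar v}\sum_kp_k\sqrt{v_k}\ \le\ \mathsf e\ \le\ 2\sqrt{\bar v}\sum_kp_k\sqrt{v_k}+\bar v/R .
\end{equation}
This is trivial if $\bar v=0$. Otherwise, by \eqref{eq:edge}, $\mathsf e$ is the infimum over $\Lambda$ and $z$ of
\[
\sum_kp_k\Big((z+\Lambda_k)v_k+\frac{\bar v}{z+\Lambda_k}\Big).
\]
The lower bound follows from the inequality of arithmetic and geometric means. For the upper bound, take $z=0$ and $\Lambda_k=\min\{R,\sqrt{\bar v/v_k}\}$.

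We also have $|\mathsf c(\pi)-\mathsf c(\pi')|=O(\|\pi-\pi'\|_1^{1/2})$. Indeed, in \eqref{eq:formula} we can replace $x$ by a variable $x'\sim\pi'$ that differs from it with probability at most $\|\pi-\pi'\|_1$. Both $m$ and $\sqrt v$ then move by at most $\|x-x'\|_{L^2}$ in $L^2$.

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:formula} (Part 1)]
For $u\in\RR^n$, let $\psi(u)$ be the largest value of $2\sqrt{\EE\mathsf u^2}\,\EE[\mathsf ug]$ over couplings of a uniformly random entry $\mathsf u$ of $u$ with $g\sim\sN(0,1)$.

Let $\zeta\sim\sN(0,I_n)$. For vectors $u,u'$ of equal norm, the squared increments of the processes $2\|u\|\la\zeta,u\ra/\sqrt n$ and $u^\top Wu$ differ by $\frac4n(\|u\|^2-\la u,u'\ra)^2\ge0$. By the Sudakov--Fernique inequality, the expected maximum of $u^\top Wu/n$ over the rearrangements of a bounded vector $u$ is at most $\psi(u)+o(1)$. This maximum concentrates with failure probability exponentially small in $n$. Vectors with entries in a fixed finite grid form polynomially many rearrangement classes. Rounding to such a grid, we get with high probability
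\begin{equation}\label{eq:sf}
u^\top Wu/n\le\psi(u)+O(\eps)\qquad\text{for all }u\in(\operatorname{conv}\sA)^n .
\end{equation}

Suppose that $\PP[\SOS_D(W)\ge B']$ does not tend to zero. Apply Proposition~\ref{prop:extract} with the test that checks \eqref{eq:sf} and $\|W\|\le3$. By \eqref{eq:e}, the resulting scheme satisfies
\[
\val\le\lim_n\psi(m)+2\sqrt{\bar v}\sum_kp_k\sqrt{v_k}+O(\eps).
\]
Draw $k$ with probability $p_k$, couple $g$ with $k$ as in the definition of $\psi$, and draw $x\sim\pi_k$ given $\sG=\sigma(k,g)$. This shows that the right side is at most $\mathsf c(\sum_kp_k\pi_k)+O(\eps)$. By continuity of $\mathsf c$, we conclude that $B'\le\mathsf c(h_n)+f_n(h_n)+O(\sqrt\eps)$ for infinitely many $n$. Hence $B'\le B_*+O(\sqrt\eps)$.
\end{proof}

\subsection{The Lower Bound}

The queries below are a martingale form of Bolthausen's iteration \cite{Bol14}; compare the first phase of the algorithm in \cite{Sel24}.

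\begin{proof}[Proof of Theorem~\ref{thm:formula} (Part 2)]
Pass to a subsequence with histograms $h_n\to\pi$ and $\mathsf c(h_n)+f_n(h_n)\to B_*$. Choose $x,\sG,g$ within $\eps$ of the supremum in \eqref{eq:formula}, and let $\bar q=\EE m^2$. Using an independent Brownian bridge, construct a Brownian motion $\beta$ on $[0,\bar q]$ with $\beta(\bar q)=\sqrt{\bar q}\,g$. Let $(\sB_q)$ be its filtration. Starting from $q_{-1}=0$, define
\[
x_t=\EE[x\mid\sB_{q_{t-1}}],\qquad q_t=\EE x_t^2\qquad(t\ge0).
\]
Then $x_t$ is a function of $\beta(q_{t-1})$, and the $q_t$ increase to a limit $q\le\bar q$. By martingale convergence, $\EE[\EE[x\mid\sB_q]^2]=q$.

\emph{Step 1: stopping at $q$ loses nothing.} Put $v'=\Var(m\mid\sB_q)$ and $v''=\EE[v\mid\sB_q]$, so that $\tilde v=\Var(x\mid\sB_q)$ equals $v'+v''$. Since $\EE v'=\bar q-q$, the conditional Cauchy--Schwarz inequality gives
\[
\sqrt{\bar q}\,\EE[mg]=\EE[x\beta(q)]+\EE\big[m(\beta(\bar q)-\beta(q))\big]\le\EE[x\beta(q)]+\sqrt{\EE v'}\,\EE\sqrt{v'} .
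\]
Jensen's inequality gives $\sqrt{\EE v}\,\EE\sqrt v\le\sqrt{\EE v''}\,\EE\sqrt{v''}$. Pointwise, $\sqrt{v'\,\EE v'}+\sqrt{v''\,\EE v''}\le\sqrt{\tilde v\,\EE\tilde v}$. Therefore
\[
2\EE[x\beta(q)]+2\sqrt{\EE\tilde v}\,\EE\sqrt{\tilde v}\ge\mathsf c(\pi)-\eps .
\]
For a large constant $T$, the same holds with error $2\eps$ when $q$ is replaced by $q_{T-1}$ and $\tilde v$ by $\Var(x\mid\sB_{q_{T-1}})$.

\emph{Step 2: the queries.} We generate independent copies $\beta_1,\dots,\beta_n$ of $\beta$ at the times $q_t$. For $t=0,\dots,T$, let $X_t\in\RR^n$ list the values of $x_t$ on these copies, and put $X_{-1}=0$. Query the unit vector $u_t$ obtained by orthogonalizing $X_t$ against the earlier queries, making an arbitrary choice in degenerate cases. If $q_t=q_{t-1}$, the sequence $x_t$ has become constant and we stop querying.

By Proposition~\ref{prop:conditioning}, the part of $\sqrt n\,Wu_t$ orthogonal to $u_0,\dots,u_t$ is a standard Gaussian vector in that subspace, given the past. Complete it with independent randomness to $g_t\sim\sN(0,I_n)$, and set
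\[
\beta_i(q_t)=\beta_i(q_{t-1})+\sqrt{q_t-q_{t-1}}\,(g_t)_i .
\]
We have $u_t^\top Wu_s=\la u_t,g_s\ra/\sqrt n$ for $s<t$, and $u_t^\top Wu_t\to0$ in probability. The increments of $(x_t)$ are orthogonal. So, by the law of large numbers, $u_t$ is within $o(1)$ of $(X_t-X_{t-1})/\sqrt{n(q_t-q_{t-1})}$. With $x_{-1}=0$, it follows that in probability
\[
\tfrac1nX_T^\top WX_T\to2\sum_{0\le s<t\le T}\EE\big[(x_t-x_{t-1})(\beta(q_s)-\beta(q_{s-1}))\big]=2\EE[x\beta(q_{T-1})].
\]

\emph{Step 3: the scheme.} Suppose that an efficient algorithm certifies $B$, and let $\sT$ be the test from the proof of Theorem~\ref{thm:main}. Take $m^\circ=X_T$, and assign to coordinate $i$ the law of $x$ given $\beta(q_{T-1})=\beta_i(q_{T-1})$. Fix outcomes of the procedure for which the above limit holds, the law of large numbers holds for these assigned laws, and $\sT$ passes $\GOE(\tau)$.

Round the assigned laws as in Step~4 of the proof of Proposition~\ref{prop:extract}. This gives a planting scheme whose histogram is within $O(\eps)$ of $\pi$. By \eqref{eq:e} and Step~1, its value is at least $\mathsf c(\pi)-O(\eps)$. Apply Proposition~\ref{prop:plant} and correct the histogram to $h_n$. This gives $B\ge B_*-O(\sqrt\eps)$, and $\eps$ was arbitrary.
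\end{proof}

\subsection{The Symmetric Perceptron}

\begin{proof}[Proof of Corollary~\ref{cor:perceptron}]
Over all $x\in\RR^n$ with $\|x\|^2=n$, the values of $\|Ax\|/\sqrt N$ form an interval. This interval converges in probability to $[(1-\alpha^{-1/2})_+,\,1+\alpha^{-1/2}]$. Its left endpoint is efficiently computable, and the loss at $x$ is at least $(\|Ax\|-\kappa\sqrt N)_+^2/n$. This proves the first claim.

For the second claim, work in dimension $n+N$, with classes of sizes $n$ and $N$. Realize $A$ as the off-diagonal block of $W$ multiplied by $\sqrt{1+N/n}$. Put
\[
E=\sqrt{1+\alpha}\,P_2WP_1-P_2,\qquad H=-E^\top E .
\]
When $\|W\|\le3$, the quadratic form of $H$ at a vector $(x,y)$ of norm $O(\sqrt n)$ is $-\|Ax-y\|^2+o(n)$.

Let $\kappa'=\min\{\kappa,1\}$, which lies in the limiting interval above. Use the scheme with empty transcript, $m^\circ=0$, types equal to the classes, and laws uniform on $\{\pm1\}$ and on $\{\pm\kappa'\}$. With high probability there is a real vector $(x,Ax)$ with $\|x\|^2=n$ and $\|Ax\|^2=\kappa'^2N+o(n)$. Its Rayleigh quotient shows that $\sum_kp_k\Lambda_kv_k+\bar v\lambda(\Lambda)\ge0$ for every $\Lambda$. Hence $\val\ge0$.

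Suppose that an efficient algorithm certifies $V(A)\ge c>0$. Let $\sT$ accept when $\|W\|\le3$ and the output is at least $c/2$. Proposition~\ref{prop:plant} gives a matrix that is accepted with probability at least $1/2$, and therefore has $V(A)\ge c/2$. It also gives $x\in\{\pm1\}^n$ and $y\in\{\pm\kappa'\}^N$ with $\|Ax-y\|^2=O(\eps n)$, so $V(A)=O(\eps)$. For small $\eps$ this is a contradiction.
\end{proof}

\end{document}
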